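# The Cost of Learning the Probabilities of a Stochastic Tree Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much relative entropy must be spent, in the worst case, to learn the probabilities of a deterministic tree automaton whose structure is known. Over $n$ examples the cost is $\kappa\log n+\mu\log\log n+O(1)$, where $\kappa$ and $\mu$ are explicit functions of the structure. For string automata with $k$ free probabilities, $\kappa$ has the classical value $k/2$. For tree automata it can be as large as $2^{k-2}$ and is NP-hard to compute, although all probabilities are kept away from zero. We characterize the structures that obey the classical law. For all the others, every learner that outputs stochastic deterministic tree automata has infinite worst-case risk, whereas an unrestricted learner attains order $1/n$.

**Keywords:** grammatical inference, stochastic tree automata, relative entropy, minimax redundancy

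## 1. Introduction

To infer a stochastic grammar, one has to find its rules and estimate their probabilities. Carrasco, Oncina and Calera-Rubio (2001) gave an algorithm that identifies the rules of a stochastic deterministic tree automaton (DTA). They observed experimentally that the relative entropy between target and hypothesis falls quickly once the rules are found. It is natural to ask how fast a fall can be guaranteed.

For a regular family with $k$ parameters, the relative entropy accumulated over $n$ examples is $(k/2)\log n+O(1)$ (Rissanen, 1984; Clarke & Barron, 1994). This settles the question for deterministic string automata whose probabilities are bounded away from zero. For trees, such a bound still lets the target approach the border of consistency, where the Fisher information diverges.

Several features of this border are known. Chi (2004) proved that $n$ trees from a fixed irreducible critical grammar contain about $n^2$ nodes and determine its probabilities within about $1/n$. Nested critical components produce dyadic exponents (Foster & Ney, 1976; Banderier & Drmota, 2015). In time series, Ploberger and Phillips (2003) showed that parameters which can be estimated faster also weigh more in Rissanen's bound. Grünwald and Harremoës (2009) studied when redundancy is finite in one-dimensional exponential families without the usual compactness assumption. Universal tree codes (Zhang, Yang, & Kieffer, 2014; Hucke & Lohrey, 2017) address the redundancy per node of one large tree. Bottou and Viegas (2026) propose accumulated relative entropy as a criterion for comparing grammars, and defer the analysis of its rate. To our knowledge, its minimax value for tree grammars has not been determined.

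In this paper we find that value, up to an additive constant, for every structure. The proof uses a truncated form of Jeffreys' prior, together with an estimate of the sample size that holds uniformly up to the border. We also show that the classical law fails exactly when stochastic DTA are inadequate as hypotheses.

Sections 2 and 3 contain the definitions. Section 4 estimates the size of a sample and Section 5 proves the main formula. Section 6 studies its leading coefficient and Section 7 the learning curve. An example is worked out in Section 8.

## 2. Stochastic tree automata and their components

We write a transition $\delta(f,q_1,\dots,q_l)=q$ of a DTA as a *rule* $q\to f(q_1\dots q_l)$ with *children* $q_1,\dots,q_l$. A stochastic DTA has a probability distribution on the set $\Gamma_q$ of rules of each state $q$, and another one for the state of the root. To treat both alike, we add an auxiliary state $q_0$ with a rule $q_0\to q$ for every accepting state $q$.

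The states and rules form the *structure* $M$. We assume that every state occurs in some accepted tree. Let $d_q=|\Gamma_q|-1$, and suppose that $k=\sum_q d_q\ge1$.

A *parameter* $p$ gives a positive probability $p_\rho$ to every rule $\rho$. By omitting one rule of each state, we regard $p$ as a point of $\mathbb R^k$. Since $M$ is deterministic, an accepted tree $t$ has one derivation from $q_0$, and $P_p(t)$ is the product of the probabilities of the rules used in it. The corresponding product for a subtree $t$ is denoted by $\pi_p(t)$. The total mass of $P_p$ is at most one, and $p$ is *consistent* if it equals one.

Join every state to the children of its rules. The strongly connected components of this graph are the *components* of $M$. We write $J\prec K$ if $K\neq J$ is reachable from $J$. The block $p_K$ of $p$ that belongs to $K$ has $d_K=\sum_{q\in K}d_q$ coordinates.

Every component $K$ has an *exit rule*, that is, a rule with no child in $K$: take the rule at a lowest $K$-node of an accepted tree. We call $K$ *branching* if one of its rules has at least two children in $K$. The set of branching components is $\mathcal B$. For a string automaton it is empty.

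For $q,q'\in K$, let $\Lambda_K(q,q')$ be the expected number of children in state $q'$ of a node in state $q$, and let $\lambda_K$ be the spectral radius of this matrix. The extinction criterion for branching processes (Harris, 1963, Chapter II) says here that $p$ is consistent if and only if $\lambda_K\le1$ for all $K$. A component is *critical* if $\lambda_K=1$, and $p$ is *subcritical* if $\lambda_K<1$ for all $K$. A component that is not branching always has $\lambda_K<1$.

**Lemma 1.** *If $K$ is branching, then $\lambda_K$ is a smooth function of $p_K$, its gradient never vanishes, and it takes the value one. In particular, $d_K\ge1$.*

**Proof:** The matrix $\Lambda_K$ is irreducible. Hence $\lambda_K$ is a simple eigenvalue, depends smoothly on $p_K$, and has positive left and right eigenvectors $u,v$ with $u\cdot v=1$. Let $v(\rho)$ be the sum of $v$ over the children of $\rho$ in $K$. Then
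$$d\lambda_K=\sum_{q\in K}u_q\sum_{\rho\in\Gamma_q}v(\rho)\,dp_\rho .$$
If the gradient vanished, $v(\rho)$ would be constant on each $\Gamma_q$, and so equal to its mean $\lambda_Kv_q>0$. An exit rule contradicts this.

Give probability one, in each state, to the top rule of a smallest subtree with that state. Then $\Lambda_K$ is nilpotent. Alternatively, give probability one to a rule with two children in $K$, belonging to some state $q$, and in every other state to a rule with a child closer to $q$. Then every $K$-node has at least two $K$-descendants $|K|$ levels below, so $\lambda_K>1$. By continuity, positive blocks give values on both sides of one, and therefore the value one. □

Fix a positive block $p_K^*$ with $\lambda_K=1$ for each $K\in\mathcal B$. Fix also $\gamma>0$ smaller than all the probabilities in these blocks and than every $1/|\Gamma_q|$. The set of targets is¹
$$\Theta=\{p\text{ consistent}:\ p_\rho\ge\gamma\text{ for all }\rho\},$$
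and $\Theta^\circ$ is its subcritical part. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $\gamma$, and $\asymp$ means equality up to such factors.

## 3. Redundancy

The relative entropy is $H(P,P')=\sum_tP(t)\log(P(t)/P'(t))$, with natural logarithms. A sample $S_n$ of $n$ independent trees has distribution $P_p^n$. The *minimax redundancy* is
$$R_n=\inf_{P'}\ \sup_{p\in\Theta}H(P_p^n,P'),\tag{1}$$
where $P'$ ranges over all distributions on samples. By the chain rule, $H(P_p^n,P')$ is the sum of the expected relative entropies of $n$ successive predictions. Thus $R_n$ is the least area under the learning curve that can be guaranteed.

To describe it, let $\mathcal Y$ be the set of vectors $y=(y_K)$ that satisfy
$$x_K\le y_K\le 2x_K\quad(K\in\mathcal B),\qquad y_K=x_K\quad(K\notin\mathcal B),$$
where $x_K=\max(\{1\}\cup\{y_J:J\prec K\})$. Define
$$\Phi(y)=\sum_K\Big(\frac{d_K}{2}\,y_K-(y_K-x_K)\Big),\qquad \kappa=\max_{\mathcal Y}\Phi,\qquad \mu=\dim\{y\in\mathcal Y:\Phi(y)=\kappa\}.\tag{2}$$

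The branching coordinates determine the others, so we view $\mathcal Y$ as a subset of $\mathbb R^\beta$, with $\beta=|\mathcal B|$. The ratios $s_K=y_K/x_K$ map it homeomorphically onto $[1,2]^\beta$, and it is the closure of its interior. The hyperplanes $y_J=y_K$ therefore cut it into finitely many $\beta$-dimensional polytopes, on each of which $\Phi$ is affine. In particular, $\mu$ is well defined.

For instance, a string automaton has $\kappa=k/2$ and $\mu=0$. The rules $q\to f(qq)\mid f'(q)\mid a$ give $\Phi=1$ on all of $[1,2]$, so that $\kappa=\mu=1$.

Formula (2) can be read as follows. If the sample enters $K$ about $n^{x_K}$ times, and $1-\lambda_K$ is about $n^{x_K-y_K}$, then about $n^{y_K}$ nodes lie in $K$. The first term of $\Phi$ measures the precision with which they reveal $p_K$. The second accounts for the small volume of such parameters.

## 4. The size of a sample

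Put $\varepsilon_K=|1-\lambda_K|/(1+\lambda_K)$ if $K$ is branching, and $\varepsilon_K=1$ otherwise. For $0\le\varepsilon\le1$ and $x\ge1$, let
$$g_\varepsilon(x)=\frac{x^2}{1-\varepsilon+\varepsilon x},$$
and set $g_\varepsilon(0)=0$. For $x\ge1$ we have $g_\varepsilon(x)\ge x$ and
$$\max\Big(\frac1{x^2},\frac\varepsilon x\Big)\le\frac1{g_\varepsilon(x)}\le\frac1{x^2}+\frac\varepsilon x,\qquad 1\le\frac{d\log g_\varepsilon(x)}{d\log x}\le2.\tag{3}$$
For any parameter, consistent or not, define recursively
$$X_K=\max(\{n\}\cup\{Y_J:J\prec K\}),\qquad Y_K=g_{\varepsilon_K}(X_K).\tag{4}$$

Let $N_q$ be the number of nodes of $S_n$ in state $q$, let $N_K=\sum_{q\in K}N_q$, and let $N_\rho$ be the number of uses of rule $\rho$.

We generate the sample in the following way. For each state $q$, draw an infinite list of independent rules from $\Gamma_q$ according to $p$. Process the components in an order compatible with $\prec$, expanding one node at a time with the next unused rule on the list of its state. If $Z_\rho(t)$ counts the occurrences of $\rho\in\Gamma_q$ among the first $t$ entries of that list, then $N_\rho=Z_\rho(N_q)$.

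**Lemma 2.** *For all $p\in\Theta$, $n\ge1$ and $q\in K$,*
$$\mathbb E\,\Big|\log\frac{1+N_q}{Y_K}\Big|\le C .$$

**Proof:** Write $U\lesssim U'$ if $\mathbb E\log^+\frac{1+U}{1+U'}\le C$, and $U\approx U'$ if this holds in both directions. These relations are transitive and are preserved by finite sums. By (3), they are also preserved by $g_\varepsilon$ for variables with values in $\{0\}\cup[1,\infty)$.

Let $\rho\in\Gamma_q$ and $G=\sup_{t\ge0}(\gamma t/2-Z_\rho(t))$. Hoeffding's (1963) inequality gives $\mathbb EG\le\sum_t te^{-\gamma^2t/2}\le C$. Since
$$N_\rho\le N_q\le (2/\gamma)(N_\rho+G),$$
we have $N_\rho\approx N_q$. Every child $q'$ of $\rho$ satisfies $N_{q'}\ge N_\rho$, so $N_q\lesssim N_{q'}$. Consequently, $N_q\approx N_K$ for all $q\in K$.

We prove $N_K\approx Y_K$ by induction along $\prec$. Let $m_K$ be the number of $K$-nodes with no parent in $K$. For the component of $q_0$ it equals $n$. For any other component it is a fixed positive combination of the counts of the rules that enter $K$. As $Y_J$ is nondecreasing along $\prec$, the induction hypothesis gives $m_K\approx X_K$.

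It remains to show that $N_K\approx g_\varepsilon(m_K)$, where $\varepsilon=\varepsilon_K$. Condition on the earlier components, and write $m=m_K$ and $g=g_\varepsilon(m)$. We may assume $m\ge1$, since otherwise $N_K=g=0$.

Suppose first that $K$ is not branching, so that $g=m$. Each of the $m$ nodes starts a path in $K$. From any state, this path ends within $|K|$ steps with probability at least $\gamma^{|K|}$. Thus $N_K\ge m$ and $\mathbb EN_K\le Cm$, which suffices.

Now let $K$ be branching. Scale the right eigenvector so that $c\le v_q\le1$, which is possible by compactness. Let $W_t$ be the sum of $v$ over the unexpanded $K$-nodes after $t$ expansions. This process starts in $[cm,m]$, is absorbed at zero at time $N_K$, and has increments bounded by a constant $b$. The expansion of a node in state $q$ has conditional mean $-(1-\lambda_K)v_q$, and $\varepsilon\le1-\lambda_K\le2\varepsilon$.

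Doob's inequality, applied to the martingale part of $W$, gives
$$\mathbb E\max_{t\le z}|W_t-W_0|\le C(\varepsilon z+\sqrt z).$$
On the event $N_K\le z$ this maximum is at least $cm$. Taking $z=g/s$ and using (3), we obtain
$$\Pr(N_K\le g/s)\le Cs^{-1/2}\qquad(s\ge1).\tag{5}$$

In the other direction, summing the conditional means gives
$$\varepsilon\,\mathbb EN_K\le Cm.\tag{6}$$
We also need a bound that does not involve $\varepsilon$. Let $q^*\in K$ have an exit rule. For $h\ge m$, let $\tau$ be the first time that $W_t=0$ or $W_t>h$. Since $W$ is a nonnegative supermartingale, $\Pr(W_\tau>h)\le m/h$.

Before $\tau$, the conditional mean increment of $(h+b-W_t)^2$ is at least the conditional mean square of the increment of $W$. It is therefore nonnegative, and at least $\gamma v_{q^*}^2$ when a node in state $q^*$ is expanded. The expected number of such expansions up to time $\tau$ is thus at most
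$$C\big((h+b)^2-(h+b-W_0)^2\big)\le Chm .$$
It follows that $\Pr(N_{q^*}>h^2)\le Cm/h$. Take $h^2=sm^2$ and combine this with (6), Markov's inequality and (3). The result is
$$\Pr(N_{q^*}>2sg)\le Cs^{-1/2}\qquad(s\ge1).\tag{7}$$
Integrating (5) and (7) against $ds/s$ and removing the conditioning, we get $g_\varepsilon(m_K)\lesssim N_K\approx N_{q^*}\lesssim g_\varepsilon(m_K)$. □

The number $N_q$ depends on the list from which the rules are read, so the accuracy of the relative frequencies needs a separate argument. Put
$$\Delta_\rho=N_\rho-N_qp_\rho\quad(\rho\in\Gamma_q),\qquad \chi^2=\sum_q\sum_{\rho\in\Gamma_q}\frac{\Delta_\rho^2}{1+N_q}.$$

**Lemma 3.** *For all $p\in\Theta$ and $n\ge1$, $\ \mathbb E\chi^2\le C$.*

**Proof:** Fix $\rho\in\Gamma_q$ with $q\in K$. For $i\ge0$, let $U_i$ be the maximum of $(Z_\rho(t)-tp_\rho)^2/t$ over $2^i\le t<2^{i+1}$. The maximal form of Hoeffding's inequality gives $\Pr(U_i>z)\le2e^{-z}$.

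Put $l_i=|i-\log_2Y_K|$. The term of $\rho$ in $\chi^2$ vanishes if $N_q=0$. If $2^j\le N_q<2^{j+1}$, it is at most
$$l_j+\sum_i(U_i-l_i)^+ .$$
The first summand has bounded expectation by Lemma 2. The second has expectation at most $\sum_i2e^{-l_i}\le C$. □

## 5. Optimal coding

Let $\Omega$ be the set of all parameters with $p_\rho\ge\gamma/2$ for every rule. Define
$$F_n(p)=\prod_KY_K^{d_K/2}.$$
For a probability density $w$ on $\Omega$, consider the mixture
$$P_w(S_n)=\int_\Omega w(p')P_{p'}^n(S_n)\,dp' .$$
Its total mass may be less than one, because $\Omega$ may contain inconsistent parameters. Normalizing it only lowers the relative entropy.

**Lemma 4.** *Let $p\in\Theta$. If $w$ is uniform or proportional to $F_n$, then*
$$H(P_p^n,P_w)\le\log\frac{F_n(p)}{w(p)}+C.$$
*If $w$ is uniform, then also $H(P_p^n,P_w)\ge\log F_n(p)-C$.*

**Proof:** Fix the sample. Let $D$ be the box centered at $p$ with half-width $c(Y_K+N_K)^{-1/2}$ in the coordinates of $K$. Choose $c$ so that no rule probability moves by more than $\gamma/2$. Then $D\subset\Omega$.

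We first check that $w(p')\ge cw(p)$ on $D$. Primes denote quantities evaluated at $p'$. Since $\varepsilon_K$ is Lipschitz on $\Omega$, (3) gives
$$\varepsilon'_K\le\varepsilon_K+CY_K^{-1/2}\le C(\varepsilon_K+1/X_K).$$
If $X'_K\ge cX_K$, it follows that
$$1/Y'_K\le C(X_K^{-2}+\varepsilon_K/X_K)\le C/Y_K.$$
By induction along $\prec$ we obtain $F_n(p')\ge cF_n(p)$, as required.

Now average over $p'\in D$. Jensen's inequality, the symmetry of $D$ and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ show that the average of $P^n_{p'}(S_n)/P_p^n(S_n)$ is at least
$$\exp\Big(-C\sum_K\frac{N_K}{Y_K+N_K}\Big)\ge c.$$
Therefore
$$\frac{P_w(S_n)}{P^n_p(S_n)}\ge c\,w(p)\prod_K(Y_K+N_K)^{-d_K/2},$$
and Lemma 2 gives the first claim.

For the second, let $p'\in\Omega$, and let $a_q$ be the Euclidean distance between the distributions that $p$ and $p'$ give to $\Gamma_q$. Write $N_\rho=N_qp_\rho+\Delta_\rho$. By Pinsker's inequality,
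$$\begin{aligned}\sum_{\rho\in\Gamma_q}N_\rho\log\frac{p'_\rho}{p_\rho}&\le-\frac{N_qa_q^2}{2}+Ca_q\sum_{\rho\in\Gamma_q}|\Delta_\rho|\\&\le 1-\frac{(1+N_q)a_q^2}{4}+C\sum_{\rho\in\Gamma_q}\frac{\Delta_\rho^2}{1+N_q}.\end{aligned}$$
Summing over $q$, exponentiating and integrating gives
$$\frac{P_w(S_n)}{P^n_p(S_n)}\le Ce^{C\chi^2}\prod_q(1+N_q)^{-d_q/2}.$$
Lemmas 2 and 3 complete the proof. □

**Lemma 5.** *Let $\nu$ be a distribution on $\Theta$ under which a set $I$ of coordinates has a bounded density $w$. Let $K(\rho)$ be the component of rule $\rho$. Then every distribution $P'$ on samples satisfies*
$$\int H(P_p^n,P')\,d\nu\ge\int\Big(\frac12\sum_{\rho\in I}\log Y_{K(\rho)}-\log w(p_I)\Big)d\nu-C .$$

**Proof:** The left side is at least the mutual information between $p$ and $S_n$, hence at least that between $p_I$ and $S_n$. Since relative entropy is nonnegative, the latter is at least $\mathbb E\log(\varphi(p_I\mid S_n)/w(p_I))$ for any conditional density $\varphi$.

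Let $\varphi$ make the coordinates independent and normal, with mean $N_\rho/(1+N_q)$ and variance $1/(1+N_q)$ for $\rho\in\Gamma_q$. The contribution of $\rho$ to $\log\varphi$ is
$$\frac12\log\frac{1+N_q}{2\pi}-\frac{(\Delta_\rho-p_\rho)^2}{2(1+N_q)} .$$
Now apply Lemmas 2 and 3. □

**Lemma 6.** *For $n\ge2$,*
$$\int_\Omega F_n(p)\,dp\ \asymp\int_{\Theta^\circ}F_n(p)\,dp\ \asymp\ n^\kappa(\log n)^\mu .$$

**Proof:** Both domains are products over the components, and $F_n$ depends on $p$ only through $(\varepsilon_K)_{K\in\mathcal B}$. Consider the image under $\varepsilon_K$ of Lebesgue measure on the factor of a branching component $K$. By Lemma 1 and compactness, it has bounded density for both domains. Using $\lambda_K$ as a local coordinate near $p_K^*$, we see that this density is bounded below on an interval $(0,c)$.

By (3), multiplying the $\varepsilon_K$ by a constant changes $F_n$ by a bounded factor. Hence both integrals are comparable to $\int_{[0,1]^\beta}F_n\,d\varepsilon$.

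Substitute $X_K=n^{x_K}$ and $Y_K=n^{y_K}$. Equation (4) becomes
$$n^{x_K-y_K}=\varepsilon_K+(1-\varepsilon_K)/X_K .$$
This defines a piecewise smooth bijection between $[0,1]^\beta$ and $\mathcal Y$. Its Jacobian is triangular, with
$$\Big|\frac{\partial\varepsilon_K}{\partial y_K}\Big|=\frac{n^{x_K-y_K}\log n}{1-1/X_K}.$$
As $X_K\ge2$, our integrals are comparable to $(\log n)^\beta\int_{\mathcal Y}n^{\Phi(y)}dy$.

Take one of the polytopes of Section 3. Suppose that the maximum of $\Phi$ on it is $\kappa'$, attained on a face of dimension $\mu'$. On that polytope, $\kappa'-\Phi$ is comparable to the distance from the face. The integral of $n^\Phi$ over it is therefore comparable to $n^{\kappa'}(\log n)^{\mu'-\beta}$. Summing over the polytopes proves the lemma. □

**Theorem 1.** *For every structure $M$,*
$$R_n=\kappa\log n+\mu\log\log n+O(1).$$
*The same holds if the supremum in (1) is restricted to subcritical targets.*

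**Proof:** Take $w$ proportional to $F_n$ on $\Omega$ and normalize $P_w$. By Lemma 4, its redundancy is at most $\log\int_\Omega F_n+C$ throughout $\Theta$.

Conversely, apply Lemma 5 with all coordinates and with density proportional to $F_n$ on $\Theta^\circ$. For every $P'$, the supremum over $\Theta^\circ$ is at least $\log\int_{\Theta^\circ}F_n-C$. Lemma 6 evaluates both bounds. □

The upper bound does not require the structure to be known, since mixing the codes of all structures with fixed positive weights adds only a constant for each of them. The formula resembles Watanabe's (2009) expansion for singular models. There the Fisher information degenerates and the coefficient is at most $k/2$. Here the information diverges and the coefficient is at least $k/2$.

## 6. The leading coefficient

For $\mathcal C\subseteq\mathcal B$, let $h_{\mathcal C}(K)$ be the largest length $h$ of a chain $J_1\prec\dots\prec J_h\preceq K$ of members of $\mathcal C$. Put
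$$\kappa(\mathcal C)=\frac12\sum_K\big(d_K-\mathbf 1_{K\in\mathcal C}\big)\,2^{h_{\mathcal C}(K)}.\tag{8}$$
Making a component critical uses up one of its parameters. In exchange, it doubles the cost of its remaining parameters, and the doubled cost is passed on to the components below.

**Theorem 2.** *We have $\kappa=\max_{\mathcal C}\kappa(\mathcal C)$ and $k/2\le\kappa\le2^{k-2}$. Both bounds are attained for every $k$. Deciding whether $\kappa$ is at least a given rational number is NP-complete.*

**Proof:** In terms of the ratios $s_K=y_K/x_K$,
$$\Phi=\sum_Kx_K\big(1+(d_K/2-1)s_K\big).$$
Every bracket is nonnegative, because $d_K\ge1$ on $\mathcal B$ and $s_K=1$ elsewhere. Also, $x_K$ is a maximum of products of distinct ratios $s_J$ with $J\prec K$. Thus $\Phi$ is convex in each ratio separately, and attains its maximum at a vertex of $[1,2]^\beta$. At the vertex with $s_K=2$ exactly on $\mathcal C$, its value is (8).

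We have $\kappa(\emptyset)=k/2$, which is the value for string automata. If $|\mathcal C|=j$, then
$$\kappa(\mathcal C)\le(k-j)2^{j-1}\le2^{k-2}.$$
The two bounds coincide for $k=1$. For $k\ge2$, take $q_1$ as the only accepting state, with rules
$$q_i\to f(q_iq_i)\mid f'(q_{i+1})\quad(i<k),\qquad q_k\to f(q_kq_k)\mid a .\tag{9}$$
Then
$$\Phi=1+\tfrac12\sum_{i\le k-2}y_i-\tfrac12(y_k-y_{k-1}).$$
The maximizers have $y_i=2^i$ for $i\le k-2$ and $y_k=y_{k-1}$. Hence $\kappa=2^{k-2}$ and $\mu=1$.

The decision problem is in NP, with $\mathcal C$ as a certificate. For hardness we reduce from vertex cover (Karp, 1972). Given a graph with $n_v$ vertices and $n_e$ edges, build a structure with:

- a state for each edge, having three leaf rules;
- a state $q$ for each vertex, having one rule with children $q,q$ and one rule whose children are the states of the incident edges;
- one accepting state, whose only rule has all the vertex states as children.

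Giving distinct labels to all rules makes the automaton deterministic. Its branching components are the vertex states, and
$$\kappa(\mathcal C)=\tfrac12(n_v-|\mathcal C|)+n_e+\#\{\text{edges covered by }\mathcal C\}.$$
Adding an endpoint of an uncovered edge increases this value. Therefore $\kappa=(n_v-\tau)/2+2n_e$, where $\tau$ is the size of a minimum vertex cover. □

In Theorem 1 the worst target may depend on $n$. The next result shows that a single target already forces the same leading coefficient.

**Theorem 3.** *For every sequence $P'_n$ of distributions on samples there is $p\in\Theta$ such that*
$$\limsup_{n\to\infty}\frac{H(P_p^n,P'_n)}{\log n}\ge\kappa .$$

**Proof:** Choose $\mathcal C$ with $\kappa(\mathcal C)=\kappa$. For $K\in\mathcal C$, Lemma 1 allows us to solve $\lambda_K=1$ near $p_K^*$ for one coordinate in terms of the others. Draw these $d_K-1$ free coordinates uniformly from a small box. For $K\notin\mathcal C$, draw $p_K$ uniformly from a small box of subcritical blocks with probabilities above $\gamma$.

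Independent draws define a distribution $\nu$ on $\Theta$ under which $Y_K\ge n^{2^{h_{\mathcal C}(K)}}$. By Lemma 5, every distribution on samples has $\nu$-average redundancy at least $\kappa\log n-C$.

Let $P''_n$ be the average of $P'_n$ and the code of Theorem 1. The functions $H(P_p^n,P''_n)/\log n$ are uniformly bounded. By the reverse Fatou lemma, their upper limit has $\nu$-average at least $\kappa$, so it is at least $\kappa$ at some $p$. Finally, $H(P_p^n,P'_n)\ge H(P_p^n,P''_n)-\log2$. □

## 7. Relative entropy between target and hypothesis

A *learner* maps each sample $S_n$ to a distribution $\hat P$ on trees. Its *risk* at $p$ is $\mathbb EH(P_p,\hat P)$. Let $\mathcal E_n$ be the infimum, over all learners, of the worst-case risk on $\Theta$. This quantity is nonincreasing in $n$.

The upper bound below comes from averaging predictive distributions, as in Yang and Barron (1999). We average over the second half of the sample only, a device known as suffix averaging (Rakhlin, Shamir, & Sridharan, 2012).

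**Theorem 4.** *For $n\ge2$ we have $\mathcal E_n\asymp1/n$. Moreover, $\limsup_n n\mathcal E_n\ge\kappa$.*

**Proof:** Let $w$ be uniform, and let $\hat P_i(t)=P_w(S_i,t)/P_w(S_i)$. This function of $t$ has total mass at most one. The chain rule, both parts of Lemma 4 and (3) give
$$\begin{aligned}\sum_{i=n}^{2n-1}\mathbb EH(P_p,\hat P_i)&=H(P_p^{2n},P_w)-H(P_p^n,P_w)\\&\le\log\frac{F_{2n}(p)}{F_n(p)}+C\le C.\end{aligned}$$
By convexity, the normalized average of $\hat P_n,\dots,\hat P_{2n-1}$ has risk at most $C/n$. Monotonicity then gives the upper bound for all sample sizes.

Conversely, a code for $n$ trees can be extended by using learners to predict the following trees. By Theorem 1, for all integers $n,l\ge2$,
$$\sum_{i=n}^{nl-1}\mathcal E_i\ge R_{nl}-R_n\ge\kappa\log l-C .$$
Fix $l$ so that the right side is at least one. Then $\mathcal E_n\ge1/(nl)$. Fixing $n$ and letting $l$ grow gives the last claim. □

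The hypothesis in Theorem 4 is a continuous mixture of automata, whereas a state-merging algorithm outputs a single stochastic DTA. The following lemma shows that this difference matters.

**Lemma 7.** *Let $K$ be critical for both $p,\tilde p\in\Theta$. Suppose that the distribution $P'$ of some stochastic DTA, of any structure, makes both $H(P_p,P')$ and $H(P_{\tilde p},P')$ finite. Then $p$ and $\tilde p$ agree on $K$ and on all states reachable from it.*

**Proof:** Let $\delta'$ and $\pi'$ be the transition function and the subtree weights of that DTA. By finiteness, it gives positive probability to every tree accepted by $M$. Condition $P'$ on these trees, which keeps both relative entropies finite. The *type* of a node is the pair of states that $\delta$ and $\delta'$ assign to it.

Let $\mathcal F_h$ record the part of the tree above depth $h$ and the types of the nodes at depth $h$. Given $\mathcal F_h$, the subtrees at depth $h$ are independent under both $P_p$ and $P'$. On the trees of type $(q,q')$, their laws are proportional to $\pi_p$ and to $\pi'$ respectively. Let $\theta(q,q')$ be the relative entropy between these two laws.

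Let $z_h(q)$ be the expected number of nodes in state $q$ at depth $h$. Let $\eta(q,q')$ be the probability that a subtree generated from $q$ has $\delta'$-state $q'$. The chain rule gives
$$H(P_p,P')=H_h+\sum_{q,q'}z_h(q)\,\eta(q,q')\,\theta(q,q'),$$
where $H_h$ is the relative entropy restricted to $\mathcal F_h$ and the sum is over the types that occur.

The $\sigma$-fields $\mathcal F_h$ increase, and every tree is eventually an atom. Hence $H_h\to H(P_p,P')$, and the sum tends to zero. Fix $q\in K$. Since $K$ is reachable and $\Lambda_K$ is irreducible with spectral radius one, $z_h(q)$ does not tend to zero. So $\theta(q,q')=0$ for every type $(q,q')$ that occurs.

This means that $\pi_p/\pi'$ takes finitely many values on the trees with state $q$. The same holds for $\tilde p$, and therefore for $\psi=\pi_p/\pi_{\tilde p}$.

Since $K$ is branching, there is a context $\xi$ with two holes such that $\xi(t_1,t_2)$ has state $q$ whenever $t_1$ and $t_2$ do. For some constant $a>0$,
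$$\psi(\xi(t_1,t_2))=a\,\psi(t_1)\,\psi(t_2).$$
Iterating $t_1\mapsto\xi(t_1,t)$ produces the values $\psi(t_1)(a\psi(t))^j$ for all $j\ge0$. As there are finitely many, $a\psi(t)=1$ for every $t$ with state $q$.

Thus $\pi_p$ and $\pi_{\tilde p}$ are proportional on these trees. By consistency both sum to one, so they coincide. The probability of each rule reachable from $q$ is a conditional probability under this common law. □

Call $M$ *tame* if, for every branching component $K$, the number
$$k_K=d_K+\sum_{J\succ K}d_J$$
equals one.

**Theorem 5.** *The following conditions are equivalent:*

1. *$M$ is tame.*
2. *$R_n=(k/2)\log n+O(1)$.*
3. *For some $n$, there is a learner whose hypotheses are stochastic DTA, of unrestricted size, and whose risk is bounded on $\Theta^\circ$.*

**Proof:** Suppose that $M$ is tame. Then $\Phi=k/2-\frac12\sum_{K\in\mathcal B}(y_K-1)$. Hence $\kappa=k/2$ and $\mu=0$, which gives condition 2.

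For condition 3, always output the parameter $p^*$ that has blocks $p_K^*$ on $\mathcal B$ and uniform probabilities elsewhere. For $p\in\Theta^\circ$,
$$H(P_p,P_{p^*})=\sum_q\mathbb EN_q\cdot H(p_q,p^*_q),$$
where $N_q$ refers to a single tree and $p_q$ is the distribution on $\Gamma_q$. Only components $K$ with $d_K>0$ contribute, and no branching component precedes them. The proof of Lemma 2, in particular (6), then gives $\mathbb EN_K\le C/\varepsilon_K$. This bounds the contribution of the components that are not branching.

If $K$ is branching, $\lambda_K$ is a function of one variable with nonvanishing derivative. Hence $|p_K-p_K^*|\le C\varepsilon_K$, and $H(p_q,p_q^*)\le C\varepsilon_K^2$ for $q\in K$. The whole sum is therefore bounded.

Suppose now that $k_K\ge2$ for some branching $K$. For $1\le s\le2$, put $y_J=s$ when $J\succeq K$ and $y_J=1$ otherwise. This is a segment in $\mathcal Y$ on which
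$$\Phi=k/2+(s-1)(k_K/2-1)\ge k/2 .$$
So either $\kappa>k/2$ or $\mu\ge1$, and condition 2 fails.

Finally, fix a learner as in condition 3 and any one sample of $n$ accepted trees. The probability of this sample is bounded below on $\Theta$. If the risk were bounded, the hypothesis $P'$ output on it would make $H(P_p,P')$ bounded on $\Theta^\circ$. By lower semicontinuity, the bound would extend to the closure of $\Theta^\circ$.

That closure contains two parameters which make $K$ critical and differ on $K$ or below it. Indeed, if $d_K\ge2$, we can move along the hypersurface $\lambda_K=1$ near $p_K^*$. Otherwise we keep $p_K^*$ and vary a subcritical block of some $J\succ K$ with $d_J>0$. This contradicts Lemma 7. □

## 8. An example

The grammar of conditional statements used by Carrasco et al. (2001) has the rules
$$\begin{aligned}
S&\to\textbf{if }E\textbf{ then }S\textbf{ else }S\textbf{ endif}\ \mid\ \textbf{if }E\textbf{ then }S\textbf{ endif}\ \mid\ \textbf{print }E\\
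E&\to E\textbf{ operator }T\ \mid\ T\\
T&\to T\textbf{ exp n}\ \mid\ F\\
F&\to\textbf{(}E\textbf{)}\ \mid\ \textbf{n}.
\end{aligned}$$
It has two branching components, $\{S\}\prec\{E,T,F\}$, with two and three free probabilities. The first is critical when its first and third rules are equally likely. The second is critical when the probabilities of $E\to E\textbf{ operator }T$ and $F\to\textbf{(}E\textbf{)}$ add up to one.

The border of consistency is thus reached at ordinary values. Uniform probabilities make both components critical, so any $\gamma<1/3$ is admissible. The values $0.3$ and $0.8$ printed in that paper for these two rules lie slightly beyond the border.

For this structure, $\Phi=1+y_1+y_2/2$ with $1\le y_1\le2$ and $y_1\le y_2\le2y_1$. The maximum is attained only at $(2,4)$, so
$$R_n=5\log n+O(1).$$
This is twice the value suggested by counting parameters. The choice of prior also affects the leading term: by Lemma 4, the uniform mixture $P_w$ has worst-case redundancy $8\log n+O(1)$.

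The structure is not tame. Therefore every algorithm that outputs a stochastic DTA, with any smoothing and any fixed number of examples, has unbounded risk on the subcritical targets. The learner of Theorem 4 has risk at most $C/n$ on all of them.

## 9. Conclusions

The worst-case cost of learning the probabilities of a stochastic tree automaton depends on how its branching components are nested. Theorem 1 gives this cost up to an additive constant. It agrees with the count of parameters only for tame structures, and for the $2k$ rules in (9) it is $2^{k-2}\log n+\log\log n+O(1)$. Outside the tame case, a uniform guarantee in relative entropy requires hypotheses more general than stochastic DTA. We have not determined the exact constant in the learning curve $\mathcal E_n$, nor studied how efficiently the mixtures can be evaluated.

## Note

1. Some lower bound on the probabilities is needed even for strings. Without it, the rules $q\to f(q)\mid a$ generate all geometric distributions. These include arbitrarily many with nearly disjoint supports, so already $R_1=\infty$.
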